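# How Many Measurements Match the Best $k$-Term Approximation?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cormode and Muthukrishnan showed that $O(k\log n/\varepsilon^2)$ random linear measurements of a signal in $\mathbb R^n$ give a $k$-term representation whose squared error is within $1+\varepsilon$ of optimal. They also noted that a deterministic scheme needs $\Theta(n)$ measurements to attain the optimum exactly. We determine how far randomness and additional output terms can improve these two statements. For non-adaptive schemes with success probability $2/3$, we find the optimal number of measurements up to absolute constants, for every $\varepsilon\in[0,1]$ and every number $t\ge k$ of output terms. We assume that $n/k$ exceeds an absolute constant.

Write $\Lambda=\ln(n/k)$. To match the best $k$-term error with no loss at all, the optimal number of measurements has order $n\sqrt{k/t}$ while $t\le k\Lambda^2$. It then has order $nk\Lambda/t$, until it levels off at $\sqrt{nk\Lambda}$. In particular, $o(n)$ measurements suffice if and only if $t/k\to\infty$. For exactly $k$ terms the answer is $\Theta(\min\{n,\ k\Lambda/\varepsilon+k/\varepsilon^2\})$, which closes the logarithmic gap left by earlier work. The main tool for the lower bounds is a lemma that hides a large coefficient in bounded noise, whatever the measurement matrix.

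## 1 Introduction

We study the trade-off between three quantities in Compressed Sensing: the number of measurements, the error, and the size of the representation returned.

**Sparse Approximation Background.** Fix an orthonormal dictionary, and identify a signal with its coefficient vector $x\in\mathbb R^n$. The best $k$-term representation keeps the $k$ entries of largest magnitude. We write $\sigma_k(x)$ for its Euclidean error.

**Per-Instance Compressed Sensing.** A *$(k,t,\varepsilon)$-scheme* consists of a random $m\times n$ transform matrix $T$ and a decoder that knows $T$. For each fixed $x$, the decoder maps $Tx$ to a vector $\hat x$ with at most $t$ nonzero entries such that, with probability at least $2/3$,
$$\|x-\hat x\|^2\le(1+\varepsilon)\,\sigma_k(x)^2 .$$
Let $M=M(n,k,t,\varepsilon)$ be the least possible $m$, and put $\Lambda=\ln(n/k)$.

Cormode and Muthukrishnan [2, Theorem 6] obtained $O(k\log n/\varepsilon^2)$ measurements for $t=k$. With more output terms, Gilbert, Li, Porat and Strauss [4] obtained $O(k\Lambda/\varepsilon)$; see also [6]. Price and Woodruff [7] showed that $O(k\log n/\varepsilon)$ measurements suffice for $t=2k$. They also proved the lower bounds $\Omega(k/\varepsilon^2)$ for $t=k$, under mild restrictions, and $\Omega(k\Lambda/\varepsilon)$ for any $t$ when $\varepsilon>\sqrt{k\log n/n}$. The best upper bound we know for $t=k$ is $O(k\log n/\varepsilon+k\log(k/\varepsilon)/\varepsilon^2)$, due to Mai et al. [5].

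**Outstanding Problems and Our Results.** All of these upper bounds become trivial as $\varepsilon\to0$. At $\varepsilon=0$, Lemma 1 of [2] states that deterministic $k$-term recovery takes $\Theta(n)$ measurements, and extra terms do not help a deterministic scheme [1]. Can a randomized scheme with a few extra terms do as well as the best $k$-term representation, while making far fewer than $n$ measurements? We show that it can, and we determine the whole trade-off.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for $n\ge C_0k$, $1\le k\le t\le n$ and $0\le\varepsilon\le1$.*

*(a) If $t\ge2k$ and $\tau=\min\{t,\sqrt{nk\Lambda}\}$, then*
$$M=\Theta\left(\min\left\{n\sqrt{\frac k\tau},\ \frac{k\Lambda}{\varepsilon+\tau/n}\right\}\right).$$

*(b) If $t=(1+\rho)k$ with $0\le\rho\le1$, then*
$$M=\Theta\left(\min\left\{n,\ \frac{k\Lambda}{\varepsilon}+\frac{k\ln(2+\rho/\varepsilon)}{\varepsilon(\varepsilon+\rho)}\right\}\right),$$
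*read as $\Theta(n)$ when $\varepsilon=0$.*

*The implied constants are absolute, and the upper bounds have polynomial time decoders.*

Two consequences stand out.

1. At $\varepsilon=0$ there are three regimes.

| Number of output terms | Order of $M$ |
|---|---|
| $k\le t\le k\Lambda^2$ | $n\sqrt{k/t}$ |
| $k\Lambda^2\le t\le\sqrt{nk\Lambda}$ | $nk\Lambda/t$ |
| $\sqrt{nk\Lambda}\le t\le n$ | $\sqrt{nk\Lambda}$ |

The first regime has no logarithm: $O(k/\delta^2)$ terms and $\delta n$ measurements suffice, for any fixed $\delta>0$ and all large $n/k$. The lower bound in the last regime is essentially that of [7]. Our matching upper bound shows that a restriction on $\varepsilon$ like theirs is necessary.

2. For $t=k$, the problem treated in [2], the answer is $\Theta(\min\{n,k\Lambda/\varepsilon+k/\varepsilon^2\})$. This removes the factor $\log(k/\varepsilon)$ from [5]. Part (b) also shows that $O(\varepsilon k)$ extra terms save at most a constant factor, and it gives the saving from any larger number.

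Our upper bounds have constant success probability, whereas those of [2] succeed with probability $1-n^{-c}$. Our lower bounds apply in both settings.

**Technical Overview.** To reach $\varepsilon=0$, we pay for mistakes on the largest coefficients by reading some other coefficients exactly. Offsetting such mistakes with sampled tail mass is an idea used for $\ell_1$ recovery in [7]. To reach $n\sqrt{k/t}$ we also need a filter, which we run in parallel with an estimator as in [2]. The filter sums short blocks of coefficients. If the tail is flat, a block without a large coefficient can never look large. If the tail is not flat, sampling gains correspondingly more.

The usual lower bound hides spikes in Gaussian noise. This does not give tight bounds here, because the $t$ largest noise entries have energy of order $t\ln(n/t)$, and the decoder can profit from finding them. We therefore use bounded noise. The difficulty is that a translate of bounded noise leaves its support. So we imitate a spike in two rounds. One part of the noise is biased to reproduce the measurements of the spike on average. A very small translation of a second part then absorbs the remaining discrepancy. This resembles feedback coding [8], where each round corrects the error of the previous one.

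### 1.1 Preliminaries

Norms are Euclidean unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. We write $H$ for a set of $k$ largest entries of $x$, and $\sigma=\sigma_k(x)$. Decoders are assumed measurable.

Besides standard probability inequalities, we use one known result.

**Fact** ([3, 9]). *For $1\le K\le n$, there is a distribution on $O(K\ln(en/K))$ non-adaptive measurements and a polynomial time decoder whose output $x^0$ satisfies $\|x-x^0\|\le C\sigma_K(x)$ with probability at least $0.99$, for each fixed $x$.*

For $\xi\in\mathbb R^n$ and $U\subseteq[n]$, define
$$Z_U=\max\{\|\xi_S\|:\ S\subseteq U,\ |S|\le3k\}.$$

**Lemma 1** (Estimation). *Let $n\ge4k$ and $m\ge8\Lambda$. From $O(K\ln(en/K))+m$ measurements we can compute $\tilde x=x+\xi$ such that, conditional on an event of probability at least $0.99$, every fixed $j$ and $U$ satisfy*
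$$\mathbb E\,\xi_j^4\le Cv^4,\qquad \mathbb E Z_U^2\le Ckv^2\ln(2+|U|/k),\qquad\text{where } v^2=\sigma_K(x)^2/m.$$

*Proof.* Condition on an outcome $x^0$ for which the Fact succeeds, and put $w=x-x^0$. Let $G$ be an independent $m\times n$ standard Gaussian matrix, and take the usual debiased estimate
$$\tilde x=x^0+G^{\top}(Gx-Gx^0)/m.$$
Each $\xi_j$ is an average of $m$ independent centered variables of subexponential norm at most $C\|w\|$. Bernstein's inequality gives $(\mathbb E|\xi_j|^p)^{1/p}\le C\sqrt p\,v$ for $2\le p\le m$. By the inequalities of Hölder and Jensen,
$$\mathbb EZ_U^2\le(3k)^{1-2/p}\,|U|^{2/p}\,Cpv^2.$$
Take $p=4\ln(2+|U|/k)$, which lies in $[2,8\Lambda]$. □

**Lemma 2** (Selection). *Let $\tilde x=x+\xi$ and $k\le t\le 2k\le|U|$. Let $J$ index the $t$ largest entries of $\tilde x$ in $U$. Put $\vartheta=\min_{j\in J}|\tilde x_j|$, $I=(H\cap U)\setminus J$ and $J'=J\setminus H$. Then*
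$$\|x-\tilde x_J\|^2-\sigma^2-\|x_{H\setminus U}\|^2\le 2Z_U^2+2\vartheta\sum_{i\in I}|\xi_i|+2\sum_{j\in J'}\min\{\vartheta,|x_j|\}\,|\xi_j|-(t-k)\vartheta^2. \tag{1}$$
*If $t=2k$, the right side is at most $5Z_U^2$.*

*Proof.* The left side equals
$$\|\xi_J\|^2+\sum_{i\in I}(x_i^2-\vartheta^2)+\sum_{j\in J'}(\vartheta^2-x_j^2)-(|J'|-|I|)\vartheta^2 .$$
For $i\in I$ we have $|x_i|\le\vartheta+|\xi_i|$. For $j\in J'$ we have $\vartheta\le|x_j|+|\xi_j|$, and the summand is nonpositive if $|x_j|\ge\vartheta$. Also $|J'|-|I|\ge t-k$ and $|I\cup J'|\le3k$. This proves (1). For $t=2k$, use $2\vartheta\sqrt{3k}\,Z_U-k\vartheta^2\le3Z_U^2$. □

## 2 Randomized Constructions

### 2.1 Between $k$ and $2k$ terms

Let $t=(1+\rho)k$ with $0\le\rho\le1$, let $0<\varepsilon\le1$, and put $\ell=\ln(2+\rho/\varepsilon)$.

**Transform Definition.** Apply Lemma 1 with $K=k$ and
$$m=\left\lceil D\,\frac k\varepsilon\Big(\Lambda+\frac{\ell}{\varepsilon+\rho}\Big)\right\rceil,$$
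where $D$ is a large absolute constant.

**Reconstruction Algorithm.** Keep the $t$ largest entries of $\tilde x$.

**Theorem 2.** *For $n\ge4k$, this is a $(k,t,\varepsilon)$-scheme with $O(m)$ measurements and success probability at least $0.9$.*

*Proof.* Put $L=\lceil k(1+\rho/\varepsilon)^2\rceil$, and let $S\supseteq H$ index the $\min\{n,k+L\}$ largest entries of $x$. Outside $S$ we have $x_j^2\le\sigma^2/L$, so $\sum_{j\notin S}x_j^4\le\sigma^4/L$. By Lemma 1 and Markov's inequality, with probability at least $0.9$,
$$Z_{[n]}^2\le\frac{C\varepsilon\sigma^2}{D},\qquad Z_S^2\le\frac{C\varepsilon(\varepsilon+\rho)\sigma^2}{D},\qquad\sum_{j\notin S}x_j^4\xi_j^4\le\frac{C\sigma^8}{Lm^2}.$$

Apply (1) with $U=[n]$. Hölder's inequality bounds the terms outside $S$:
$$\sum_{j\in J'\setminus S}|x_j\xi_j|\le C\sigma^2(k/L)^{1/4}(k/m)^{1/2}\le C\varepsilon\sigma^2/\sqrt D .$$
Since $I\subseteq S$ and $|I|\le|J'|$, the terms inside $S$ and the last term of (1) total at most
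$$2\vartheta\sqrt{2|J'|}\,Z_S-\rho k\vartheta^2. \tag{2}$$

If $\rho>\varepsilon$, we use $|J'|\le2k$ and maximize over $\vartheta$. This bounds (2) by $4Z_S^2/\rho\le C\varepsilon\sigma^2/D$.

If $\rho\le\varepsilon$, we use $\vartheta\sqrt{|J'|}\le\|\tilde x_{J'}\|\le\sigma+Z_{[n]}\le2\sigma$. This bounds (2) by $6\sigma Z_S\le C\varepsilon\sigma^2/\sqrt D$.

For large $D$, the right side of (1) is therefore at most $\varepsilon\sigma^2$. □

### 2.2 Removing the loss by sampling

Let $8k\le t\le n$, and put $p=(t-4k)/n$ and $\gamma=p/200$.

**Transform Definition.** Use the $(2k,4k,\gamma)$-scheme of Theorem 2. Independently, measure the entries in a uniformly random set $S$ of $t-4k$ indices.

**Reconstruction Algorithm.** Let $x^1$ be the output of that scheme. Overwrite its entries on $S$ with the true values.

**Theorem 3.** *For $8k\le t\le n$, this is a $(k,t,0)$-scheme with $O(nk\Lambda/t+t)$ measurements.*

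*Proof.* The count follows from $1/\gamma\le400n/t\le50n/k$. Condition on an outcome with $\|x-x^1\|^2\le(1+\gamma)\sigma_{2k}(x)^2$. Overwriting cannot increase the error, so we are done if $\sigma_{2k}(x)^2\le(1-\gamma)\sigma^2$.

Otherwise, the entries of ranks $k+1,\dots,2k$ have total energy below $\gamma\sigma^2$. Hence every later entry has square at most $\gamma\sigma^2/k$. Let $W$ index the later entries outside the support of $x^1$. Then
$$\|x_W\|^2\ge(1-5\gamma)\sigma^2\ge\sigma^2/2.$$

Overwriting reduces the squared error by at least $Y=\|x_{W\cap S}\|^2$, and $\mathbb EY\ge p\sigma^2/2$. The sampling indicators are negatively correlated, so $\operatorname{Var}Y\le\gamma\sigma^2\,\mathbb EY$. By Chebyshev's inequality, $Y\ge p\sigma^2/4\ge\gamma\sigma^2$ except with probability $8\gamma/p=0.04$. □

### 2.3 Filtering by short blocks

Let $r=t/k\le\Lambda^2$ and $b=\lfloor c_1\sqrt r\rfloor$, where $c_1$ is a small absolute constant. If $b=0$, we measure every entry. Otherwise $r\ge c_1^{-2}$, and we put $K=2tb$. When $C_0$ is large, $Kb\le k\Lambda^4\le n$.

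**Transform Definition.** Divide $[n]$ into $\lceil n/b\rceil$ blocks of size at most $b$. Make three independent sets of measurements.

1. In each block, take two weighted sums of the entries, with independent weights uniform in $[-1,1]$. The larger of their magnitudes is the *score* of the block.
2. Apply Lemma 1 with this $K$ and $m=\lceil n/b\rceil$.
3. Read one uniformly random entry of each block.

**Reconstruction Algorithm.** Let $U$ be the union of the $K$ blocks of highest score. Keep the $2k$ largest entries of $\tilde x$ in $U$, and call their index set $J$. Add the $t-2k$ largest entries read in step 3 that lie outside $J$.

**Theorem 4.** *For $n\ge C_0k$ and $k\le t\le k\Lambda^2$, this is a $(k,t,0)$-scheme with $O(n\sqrt{k/t})$ measurements.*

*Proof.* The case $b=0$ is immediate. Otherwise the count holds because $K\ln(en/K)=O(k\Lambda^5/b)=O(n/b)$.

Let $\beta$ be the $K$th largest magnitude in $x$. A block containing none of the $K$ largest entries has score at most $b\beta$. Hence $U$ contains every block whose score exceeds $b\beta$.

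If $x_j\ne0$, each weighted sum of its block has density at most $1/(2|x_j|)$. The two sums are independent, so $\Pr[j\notin U]\le(b\beta/x_j)^2$. Therefore
$$\mathbb E\|x_{H\setminus U}\|^2\le kb^2\beta^2\le c_1^2t\beta^2 .$$

Next, $\sigma_K(x)^2\le n\beta^2$, so $v^2\le b\beta^2$ in Lemma 1. The set $U$ is independent of $\xi$, and $|U|/k\le2r^2$. On the event of that lemma,
$$\mathbb EZ_U^2\le Ckb\beta^2\ln(2+2r^2)\le Cc_1t\beta^2 .$$
For small $c_1$, Lemma 2 and Markov's inequality now give
$$\|x-\tilde x_J\|^2\le\sigma^2+t\beta^2/2$$
with probability at least $0.9$.

The number of the $K$ largest entries read in step 3 is a sum of independent indicators with mean at least $K/b=2t$. By Chebyshev's inequality it is at least $t$, except with probability $2/t\le2c_1^2$. The added entries then reduce the squared error by at least $(t-2k)\beta^2\ge t\beta^2/2$. □

## 3 Lower Bounds

Each lower bound uses a signal distribution that does not depend on $T$. By averaging, we may fix $T$ and the decoder so that they succeed with probability at least $2/3$ over the signal. We may assume $m\ge1$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy.

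### 3.1 Hiding a coefficient in bounded noise

**Noise Definition.** Let $N=\lfloor n/3\rfloor$ and $h\ge4$. Choose disjoint uniformly random sets $B_1,B_2\subseteq[n]$ of size $N$. Given these sets, the noise $z$ has independent entries:

- On $B_1$, $z_l=\phi(g_l)$, where $g_l$ is standard normal and $\phi$ clips its argument to $[-h,h]$.
- On $B_2$, $z_l$ has density $\cos^2(\pi u/2)$ for $u\in[-1,1]$.
- Elsewhere, $z_l=0$.

Thus $\|z\|_\infty\le h$. By Markov's inequality, $\|z\|^2\le4n$ with probability at least $5/6$.

We first record a standard property of leverage scores.

**Lemma 3.** *Take a matrix with $m$ rows and $s$ columns, and let $0<\lambda\le1$. With probability at least $1-2m/(\lambda s)$, a uniformly random column is a linear combination of the other columns whose coefficient vector has squared norm at most $\lambda$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the row space. The kernel vector $e_i-\Pi e_i$ has $i$th entry $1-\Pi_{ii}$ and squared norm $1-\Pi_{ii}$. If $\Pi_{ii}\le\lambda/2$, it expresses column $i$ through the others with squared coefficient norm $\Pi_{ii}/(1-\Pi_{ii})\le\lambda$. Since $\sum_i\Pi_{ii}\le m$, Markov's inequality finishes the proof. □

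**Lemma 4** (Hiding). *Let $T$ be any $m\times n$ matrix and let $a>0$. Suppose $m\le cn$ and $am/n\le ch$, for a sufficiently small $c$. Choose $j$ uniformly outside $B_1\cup B_2$. With probability at least $0.99$ over $(B_1,B_2,j)$, the conditional laws $P_0$ of $Tz$ and $P_1$ of $T(z+ae_j)$ admit a law $Q$ with*
$$\mathrm{TV}(P_1,Q)\le0.01,\qquad \mathrm{KL}(Q\,\|\,P_0)\le Ca^2m/n .$$

*Proof.* Put $\lambda=1000m/N\le1$.

*Spreading the spike.* Call an index $l\notin B_2$ *covered* if $Te_l=Tu^l$ for some $u^l$ supported on $B_2$ with $\|u^l\|^2\le\lambda$. Lemma 3, applied to the columns in $B_2\cup\{j\}$, shows that $j$ is covered except with probability $0.002$.

Now condition only on $B_2$, and form $T'$ by replacing the uncovered columns with zero. Choose $q=\lfloor1/\lambda\rfloor$ disjoint random groups in $B_1$, each of size $1000m$. Apply Lemma 3 with parameter $1$ to the columns of $T'$ in one group together with $j$. Except with probability $0.002$, the group represents $T'e_j$ with coefficients of norm at most $1$. By Markov's inequality, at least half the groups do so, except with probability $0.004$.

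When $j$ is also covered, discard the coefficients of uncovered columns and average these representations. Their supports are disjoint, and $2/q\le4\lambda$. We obtain a vector $w$, supported on covered indices of $B_1$, with
$$Tw=Te_j,\qquad\|w\|_\infty\le4\lambda,\qquad\|w\|^2\le4\lambda .$$
Fix $(B_1,B_2,j)$ for which such a $w$ exists. For small $c$, we have $|aw_l|\le h/4$ for all $l$.

*First round.* For $|s|\le h/2$, the function $s\mapsto\mathbb E[\phi(g+s)-\phi(g)]$ has derivative $\Pr[|g+s|<h]\ge1/2$. So for each $l\in B_1$ there is $s_l$ with $|s_l|\le2|aw_l|$ such that $z'_l=\phi(g_l+s_l)$ satisfies $\mathbb E[z'_l-z_l]=aw_l$.

The discrepancies $\zeta_l=aw_l-(z'_l-z_l)$ are independent and centered, and they vanish where $w_l=0$. The displacement $z'_l-z_l$ lies between $0$ and $s_l$, and it equals $s_l$ when $|g_l|\le h/2$. Hence
$$\mathbb E\zeta_l^2\le s_l^2\Pr[|g_l|>h/2]\le16a^2w_l^2/h^2 .$$

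*Second round.* Put $y=\sum_l\zeta_lu^l$, which is supported on $B_2$. Then
$$T(z+ae_j)=T(z'+z_{B_2}+y),\qquad \mathbb E\|y\|^2\le\lambda\sum_l\mathbb E\zeta_l^2\le(8a\lambda/h)^2 .$$

Let $f$ be the density of $z_{B_2}$. The function $\sqrt f$ is Lipschitz. Its partial derivatives are orthogonal in $L^2$, and each has norm $\pi/2$. So for fixed $y$,
$$\mathrm{TV}(z_{B_2}+y,\ z_{B_2})\le\big\|\sqrt{f(\cdot-y)}-\sqrt f\big\|_{L^2}\le\tfrac\pi2\|y\| .$$

Let $Q$ be the law of $T(z'+z_{B_2})$. Conditioning on the $g_l$, which determine $z'$ and $y$, gives $\mathrm{TV}(P_1,Q)\le4\pi a\lambda/h\le0.01$.

Finally, $Q$ and $P_0$ are the images of $(g+s,z_{B_2})$ and $(g,z_{B_2})$ under the same map. By data processing,
$$\mathrm{KL}(Q\|P_0)\le\tfrac12\sum_ls_l^2\le8a^2\lambda. \qquad\square$$

**Signal Definition.** Choose a uniformly random set $U$ of $L$ indices outside $B_1\cup B_2$, and a uniformly random $k$-subset $F$ of $U$. For parameters $\mu\ge0$ and $a>0$, put
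$$x=\mu\mathbf 1_U+a\mathbf 1_F+z. \tag{3}$$

**Lemma 5** (Listing). *Let $C_1=e^{20}$, $t\ge k$ and $C_1t\le L\le N$. Suppose a rule $J(\cdot)$ always returns at most $t$ indices, and $\mathbb E|J(Tx)\cap F|\ge k/4$ for the signal (3). Then*
$$m\ge c\min\{n,\ nh/a,\ n\ln(L/t)/a^2\}.$$

*Proof.* We may assume the hypotheses of Lemma 4, since otherwise the bound already holds. Choose $j$ uniformly in $F$, and put $x^-=x-ae_j$. Then $\Pr[j\in J(Tx)]\ge1/4$.

The data $B_1,B_2,U,F\setminus\{j\},z$ determine $x^-$. Given them, $j$ is uniform among $L-k+1$ indices. Hence $\Pr[j\in J(Tx^-)]\le2t/L$.

For any event $\mathcal A$ and any $R>1$, the variational inequality for relative entropy gives
$$Q(\mathcal A)\ln R\le\mathrm{KL}(Q\|P_0)+\ln\mathbb E_{P_0}R^{\mathbf 1_{\mathcal A}}\le\mathrm{KL}(Q\|P_0)+R\,P_0(\mathcal A). \tag{4}$$
Conditional on $(B_1,B_2,U,F,j)$, the laws of $Tx$ and $Tx^-$ are translates of $P_1$ and $P_0$ by a common vector. Apply Lemma 4 and (4) to the event that $j$ is listed, with $R=L/t$. Averaging gives
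$$\frac14\le0.02+\frac{Ca^2m/n+2}{\ln(L/t)} .$$
As $\ln(L/t)\ge20$, this yields $a^2m/n\ge c\ln(L/t)$. □

### 3.2 Representations of bounded size

In the next two proofs, $J$ is the support of the output, so the squared error is at least $\|x\|^2-\|x_J\|^2$. With probability at least $1/2$, the decoder succeeds and $\|z\|^2\le4n$. To apply Lemma 5, it is enough to show that $|F\setminus J|\le k/2$ on this event.

**Theorem 5.** *If $k\le t\le n/(4C_1)$ and $0\le\varepsilon\le1$, then*
$$M\ge c\min\left\{n\sqrt{\frac kt},\ \frac{k\ln(n/t)}{\varepsilon+t/n}\right\}.$$

*Proof.* In (3), take
$$\mu=0,\qquad L=N,\qquad h^2=16+\varepsilon n/t,\qquad a^2=10th^2/k.$$
Since $\sigma\le\|z\|$, success implies
$$a^2|F\setminus J|+\|z\|^2-th^2\le(1+\varepsilon)\|z\|^2 .$$
Thus $a^2|F\setminus J|\le th^2+4\varepsilon n\le5th^2$, and so $|F\setminus J|\le k/2$. Lemma 5 applies with $h/a=\sqrt{k/(10t)}$ and $n/a^2=k/(10\varepsilon+160t/n)$. □

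**Theorem 6.** *If $n\ge C_0k$, $t=(1+\rho)k$ with $0\le\rho\le1$, and $0<\varepsilon\le1$, then*
$$M\ge c\min\left\{n,\ \frac{k\ln(2+\rho/\varepsilon)}{\varepsilon(\varepsilon+\rho)}\right\}.$$

*Proof.* Put $L=\lceil2C_1k(1+\rho/\varepsilon)\rceil$. If $L>N$, then $\varepsilon=O(k/n)$, and Theorem 5 gives $M\ge cn$. Otherwise take
$$\mu=h=4\sqrt{n/L},\qquad a=h(\rho+2\varepsilon L/k).$$

Every entry outside $F$ has magnitude at most $h$. Writing $\Delta=(h+a)^2-h^2\ge2ah$, we have
$$\|x_J\|^2\le th^2+|J\cap F|\,\Delta .$$
When $\|z\|^2\le4n$, we also have
$$\sigma^2\le\|x\|^2-k(h^2+\Delta)\le2Lh^2 .$$
Success then implies
$$|F\setminus J|\,\Delta\le(\rho k+2\varepsilon L)h^2=kah,$$
so $|F\setminus J|\le k/2$.

Since $a=\Theta(h(\varepsilon+\rho))$, we have $h/a\ge c$ and $n/a^2\ge ck/(\varepsilon(\varepsilon+\rho))$. Also $L/t\ge2+\rho/\varepsilon$. Lemma 5 gives the result. □

### 3.3 Representations of any size

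The last bound is due to Price and Woodruff [7] when $\varepsilon>\sqrt{k\log n/n}$. We include a proof, with their type of hard signal, that covers our whole parameter range.

**Theorem 7.** *If $n\ge C_0k$ and $0\le\varepsilon\le1$, then for every $t\ge k$,*
$$M\ge\frac{ck\Lambda}{\varepsilon+\sqrt{k\Lambda/n}}.$$

*Proof.* Since $k\Lambda\le n$, we may assume $m\le n/200$. Put $a^2=1200(\varepsilon n+m)/k$. Let $X$ have independent random values $\pm a$ on a uniformly random $k$-set $F$, and be zero elsewhere. Let $x=X+g$, where $g$ is standard Gaussian.

Let $\Pi$ project onto the row space of $T$, and let $\Pi^\perp$ be the complementary projection. Put $d=\Pi^\perp(\hat x-X)$. Success implies $\|d-\Pi^\perp g\|^2\le(1+\varepsilon)\|g\|^2$.

The vector $d$ is independent of $\Pi^\perp g$. Hence $\langle d,\Pi^\perp g\rangle=\|d\|\chi$ with $\mathbb E\chi^2\le1$. On success, the vector $y=\Pi^\perp\hat x$ therefore satisfies
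$$\|y-X\|^2=\|d\|^2+\|\Pi X\|^2\le4\chi^2+2\varepsilon\|g\|^2+2\|\Pi g\|^2+\|\Pi X\|^2 .$$
The right side has mean at most $4+2\varepsilon n+2m+ka^2m/n\le ka^2/100$. So $\|y-X\|^2\le ka^2/8$ with probability at least $1/2$.

In that case $J=\{i:|y_i|\ge a/2\}$ has at most $2k$ elements and contains at least half of $F$. Replace $J$ by the empty set whenever it has more than $2k$ elements.

As in Lemma 5, choose $j$ uniformly in $F$. It is listed with probability at least $1/4$. If its spike is deleted, it is listed with probability at most $4k/n$. Given $X$ and $j$, the relative entropy between the two laws of the measurements is $a^2\Pi_{jj}/2$. Averaging (4) with $R=n/(2k)$ gives
$$\tfrac14\ln\frac n{2k}\le\frac{a^2m}{2n}+2 .$$
Thus $m(\varepsilon+m/n)\ge ck\Lambda$, which implies the claim. □

**Proof of Theorem 1.** For the upper bound in (a), we use at most $\lfloor\tau\rfloor\ge2k$ terms.

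- Theorem 3 gives $O(nk\Lambda/\tau)$, since $\tau\le nk\Lambda/\tau$. If $\tau<8k$, measuring every entry gives the same bound.
- Theorem 4 gives $O(n\sqrt{k/\tau})$ when $\tau\le k\Lambda^2$. For larger $\tau$, the preceding bound implies this one.
- If $\varepsilon\ge\tau/n$, Theorem 2 with $2k$ terms gives $O(k\Lambda/\varepsilon)$.

For the lower bound in (a), first suppose $t\le\sqrt{nk\Lambda}$. Then $n/t\ge(n/k)^{1/4}$, so Theorem 5 applies with $\ln(n/t)\ge\Lambda/4$. For larger $t$, use Theorem 7.

The upper bound in (b) follows from Theorem 2 or from measuring every entry. For the lower bound, Theorem 5 gives $\Omega(\min\{n,k\Lambda/\varepsilon\})$, including $\Omega(n)$ at $\varepsilon=0$. Theorem 6 supplies the other term. □

## 4 Concluding Remarks

For constant success probability and $n\ge C_0k$, Theorem 1 gives the order of the number of measurements needed for the per-instance guarantee of [2], at every output size and down to $\varepsilon=0$. The linear cost of exact optimality persists for randomized schemes with $O(k)$ terms, and it disappears as soon as $t/k$ grows.

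Three questions remain. We have not determined the dependence on a vanishing failure probability. Our decoders take time polynomial in $n$, and it would be useful to reach $\varepsilon=0$ in time close to the number of measurements. Finally, our lower bounds use a matrix fixed in advance, and we do not know the corresponding trade-off for adaptive measurements.
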